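# Uniform Stability Beyond Uniform Convexity: Monotone Regularization Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which norms allow optimally stable empirical risk minimization (ERM). Let $X$ be a Banach space and $p\ge2$. We show that uniform stability $O((n\varepsilon)^{-1/(p-1)})$ at optimization error $\varepsilon$ is achievable on all convex domains in the unit ball of $\ell_p(X)$ if and only if the ball of $X$ carries a bounded uniformly monotone vector field of exponent $p$. Necessity holds for arbitrary algorithms. The field need not be a gradient, and adding it to the gradient of the empirical risk attains the trade-off in a black-box manner. The role of uniform convexity changes at $p=3$. For $p<3$, optimal stability forces an equivalent uniformly convex norm. For $p>3$, and for $p=3$ up to logarithms, monotone regularization attains the minimax risk in a nonreflexive space, where no scalar regularizer is both accurate and stable. We give an explicit application to learning distribution functions.

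## 1 Introduction

We ask what geometry a convex learning problem needs in order to have an *optimally* stable algorithm. Let $\ell(\cdot;z)$ be a convex Lipschitz loss on a domain $\mathcal X$, with population risk $f(x)=\mathbb E_z\ell(x;z)$. An i.i.d. sample $S=(z_1,\dots,z_n)$ defines the empirical risk $f_S(x)=\frac1n\sum_i\ell(x;z_i)$. By [BE02], an algorithm with uniform stability $\mathcal E_{\rm stab}$ and empirical optimization error $\mathcal E_{\rm opt}$ outputs $\hat x$ with
$$\mathbb E f(\hat x)-\min_{\mathcal X}f\le \mathcal E_{\rm stab}+\mathcal E_{\rm opt}.\tag{1}$$

Attia and Koren [AK22] balanced the two terms by a black-box reduction in Euclidean space, and asked about general norms. Vary, Martínez-Rubio and Rebeschini [VMR24] showed that a uniformly convex regularizer of exponent $p\geq 2$ gives
$$\mathcal E_{\rm opt}\le\varepsilon,\qquad \mathcal E_{\rm stab}\le \Big(\frac{C}{n\varepsilon}\Big)^{1/(p-1)}.\tag{2}$$
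They also showed that the resulting risk $O(n^{-1/p})$ is minimax optimal on high-dimensional $\ell_p$-balls. Both works obtain stability from uniform convexity, which suggests the converse question:

> *In which geometries is the trade-off (2) possible at all? Is uniform convexity necessary, and if it is not, what replaces it?*

### 1.1 Contributions

We answer this question for the block spaces $\ell_p(X)$, normed by $(\sum_i\|x_i\|_X^p)^{1/p}$, where $X$ is an arbitrary Banach space. The case $X=\mathbb R$ is that of [VMR24]. The blocks are no restriction when $X$ contains $\ell_p(X)$, as $\ell_p$ and the Schatten $p$-class do.

**A universal black-box method.** We replace the gradient of the regularizer by a uniformly monotone vector field $J$, and solve the variational inequality for $\nabla f_S+\mu J$ (Lemma 5). Theorem 7 shows that this method is universal. If any algorithm attains (2), even a randomized one that handles only linear losses, then such a field exists. The field then attains (2) for all convex Lipschitz losses. The same holds, up to logarithms, for algorithms that only certify the minimax rate through (1).

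**A threshold at $p=3$.** For $p<3$, optimal stability implies that $X$ has an equivalent uniformly convex norm. For $p\ge3$ this is false, and $X$ need not even be reflexive (Theorem 8). In our example no objective of the form $f_S+\psi$ gives a dimension-free guarantee through (1), whatever the function $\psi$ (Proposition 9). An explicit quadratic field gives a similar separation for distribution functions (Proposition 10).

| Geometry | Best scalar regularizer | Monotone regularizer | Minimax lower bound |
|---|---|---|---|
| $\ell_p$, $p\ge2$ | $O_p(n^{-1/p})$ [VMR24] | $O_p(n^{-1/p})$ | $\Omega(n^{-1/p})$ |
| $\ell_p(W)$, $p>3$ | $\ge1/8$ | $O_p(n^{-1/p})$ | $\Omega(n^{-1/p})$ |
| $\ell_3(W)$ | $\ge1/8$ | $\widetilde O(n^{-1/3})$ | $\Omega(n^{-1/3})$ |
| Distribution functions in $\ell_\infty$ | $\ge1/4$ | $3(2n)^{-1/3}$ | $\Omega(n^{-1/2})$ |

*Table 1: The value of $\mathcal E_{\rm stab}+\mathcal E_{\rm opt}$ in the worst case over the dimension. Here $W$ is the nonreflexive space of Theorem 8.*

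### 1.2 Related work

The stability of regularized ERM goes back to [BE02]. Subsampling stabilizes any learnable problem [SSSS10], but it loses in the rate and needs access to individual samples. Dagan and Feldman [DF20] obtained near-optimal stable learners for VC classes, including thresholds. Bagging gives stability on average over the deleted sample [SBW24]. These results do not identify the geometries in which (2) holds.

In online learning, uniformly convex regularizers are universal [SST11, GSJ24], by arguments based on Pisier's martingale renorming [Pis75]. See [FHBL26] for simultaneous convex and smooth renorming. Our results show that offline stability is governed by a strictly weaker condition.

Regularizing with a monotone operator is classical for variational inequalities [Bro66], and Lemma 5 adapts the usual stability argument to it. Our contributions are the converse and the gain from fields that are not gradients. The dual condition in Lemma 3 concerns reversible Markov chains, in the spirit of Markov type and cotype [Bal92, MN14]. A recent preprint shows that nontrivial Markov type forces superreflexivity [Ope26]. Our condition does not. We know of no earlier bounded uniformly monotone operator on the ball of a nonreflexive space.

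The lower bound uses homology covers of graphs of large girth, following [AGŠ12]. The space $W$ is a sum of the interpolation spaces of Pisier and Xu [PX87]. Our use of Ramsey's theorem follows [BS75].

**Notation and terminology.** Banach spaces are real and nonzero, $B_X$ is the closed unit ball, and $\|\cdot\|_*$ is the dual norm. Throughout, $2\le p<\infty$ and $p^*=p/(p-1)$. A *domain in $X$* is a nonempty compact convex subset of $B_X$ with finite-dimensional span. Losses are convex and $1$-Lipschitz on the domain. A sum over $\{a,b\}$ runs over unordered pairs.

## 2 Preliminaries

### 2.1 A generalization of uniform convexity

**Definition 1 (Monotone regularizer).** A bounded map $J:\mathcal X\to X^*$ is *$(p,\tau)$-monotone* if
$$\langle J(x)-J(y),x-y\rangle\ge\|x-y\|^p-\tau\qquad\text{for all }x,y\in\mathcal X.$$
When $\tau=0$ we call it *$p$-monotone*.

Up to scaling, the gradient of a Lipschitz uniformly convex function of exponent $p$ is an example.

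Existence of such fields has a dual description. A *network* is a finite set $\Omega$ with symmetric weights $w_{ab}\ge0$ and $w_{aa}=0$. Its degree is $\max_a\sum_bw_{ab}$. For $x:\Omega\to X$ put
$$(\Delta x)_a=\sum_bw_{ab}(x_a-x_b),\qquad \mathrm{En}(x)=\frac1{|\Omega|}\sum_{\{a,b\}}w_{ab}\|x_a-x_b\|^p .$$

**Definition 2 (Energy constant).** For $T\in[1,\infty]$, let $\kappa_p(X,T)$ be the supremum of $\mathrm{En}(x)$ over networks of degree at most $T$ and maps with $\|x_a\|\le1$ and $\|(\Delta x)_a\|\le1$ for all $a$. Write $\kappa_p(X)=\kappa_p(X,\infty)$.

This quantity increases with $T$ to $\kappa_p(X)$. It satisfies $1\le\kappa_p(X,T)\le2^{p-1}T$. For the lower bound, join two antipodal unit vectors with weight $1/2$.

**Lemma 3 (Duality of monotonicity and energy).** *If $\kappa=\kappa_p(X,T)$ is finite, there is a $(p,2\kappa/T)$-monotone field on $B_X$ bounded by $\kappa$. Conversely, every $p$-monotone field $J$ on $B_X$ has $\sup\|J\|_*\ge\kappa_p(X)$.*

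The proof, in Appendix A.1, is a minimax argument. In particular, $B_X$ carries a $p$-monotone field exactly when $\kappa_p(X)<\infty$.

### 2.2 Algorithmic stability

**Definition 4 (Uniform stability and optimization error).** For a possibly randomized algorithm $\mathcal A$, let
$$\mathcal E_{\rm stab}=\sup_{S,S',z}\big|\mathbb E\,\ell(\mathcal A(S);z)-\mathbb E\,\ell(\mathcal A(S');z)\big|,\qquad 
\mathcal E_{\rm opt}=\sup_S\big(\mathbb E f_S(\mathcal A(S))-\min_{\mathcal X}f_S\big),$$
where $S,S'$ differ in one sample. An algorithm *for linear losses* is one whose samples range over all linear functionals of norm at most one.

We consider two properties of a space $Y$. Their constants may not depend on the domain.

- **Optimal trade-off $(\mathrm T_p)$.** There is $C$ such that, for every domain in $Y$, every $n$ and every $\varepsilon>0$, some algorithm for linear losses satisfies (2).
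- **Optimal rate $(\mathrm R_p)$.** There are $C,s\geq 0$ such that, for every domain in $Y$ and every $n\ge2$, some algorithm for linear losses has $\mathcal E_{\rm stab}+\mathcal E_{\rm opt}\le Cn^{-1/p}\log^sn$.

The first implies the second. Since $\ell_p(X)$ contains $\ell_p$, the exponent $1/p$ cannot be improved there [VMR24].

## 3 Stability after monotone regularization

Let $J$ be $(p,\tau)$-monotone on a domain $\mathcal X$, and restrict its values to the span of $\mathcal X$. Let $\bar J(x)$ be the convex hull of all limits of $J(x_k)$ along sequences $x_k\to x$. For continuous $J$ this is just $\{J(x)\}$. We call $x_S\in\mathcal X$ a *regularized equilibrium* with parameter $\mu>0$ if
$$x_S\in\arg\min_{y\in\mathcal X}\ f_S(y)+\mu\langle j,y\rangle\qquad\text{for some }j\in\bar J(x_S).\tag{3}$$
If $J=\nabla\psi$ is continuous, this says that $x_S$ minimizes $f_S+\mu\psi$.

**Lemma 5 (Stability after monotone regularization).** *Let $D=\sup_{x,y\in\mathcal X}\langle J(x),y-x\rangle$. A regularized equilibrium exists, and any rule that returns one satisfies*
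$$\mathcal E_{\rm opt}\le\mu D,\qquad \mathcal E_{\rm stab}\le\Big(\frac2{n\mu}\Big)^{1/(p-1)}+\tau^{1/p}.$$
*If $\tau=0$, the equilibrium is unique, and it is within distance $\delta$ of every $\hat x\in\mathcal X$ with*
$$\sup_{y\in\mathcal X}\langle\nabla f_S(y)+\mu J(y),\hat x-y\rangle\le\mu(\delta/2)^p.\tag{4}$$
*Here $\nabla f_S$ is any selection of subgradients.*

The proof is in Appendix B.1. The left side of (4) is the standard gap function of a monotone variational inequality. The lemma therefore gives a black-box reduction: run any solver on $\nabla f_S+\mu J$ until (4) holds. This adds at most $2\delta$ to the stability and $\delta$ to the error, and it sees the data only through $\nabla f_S$.

### 3.1 Lower bound on the uniform stability

The next theorem shows that the energy constant limits every algorithm, including those that inspect individual samples and have unlimited computation.

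**Theorem 6.** *There are absolute constants $c,T_0>0$ such that the following holds for every Banach space $X$ and every multiple $T\ge T_0$ of $64$. Put $h_T=(\kappa_p(X,T)/T)^{1/p}$.*

1. *There is a domain in $\ell_p(X)$ on which, for $n=4T+16T^2$, every algorithm for linear losses with $n\,\mathcal E_{\rm opt}\le cT^{1-1/p}$ has $\mathcal E_{\rm stab}\ge c\,h_T$.*
2. *There is a domain in $\ell_p(X)$ on which, for every integer $b\geq1$ and $n=4Tb$, every algorithm for linear losses with $\mathcal E_{\rm opt}\le cT^{-1/p}/\log T$ has $\mathcal E_{\rm stab}\ge c\,h_T/b$.*

The proof is in Appendix B.2. We attach a dataset and a point to each vertex of a finite cubic graph, so that adjacent vertices have nearly equal datasets. An accurate algorithm must return, essentially, an average of the points at nearby vertices. We choose the points from a network of large energy, in such a way that no choice of these local averages varies slowly along the edges.

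## 4 Universality and the role of uniform convexity

Lemma 5 and Theorem 6 combine into our main result.

**Theorem 7 (Monotone regularization is universal).** *Let $X$ be a Banach space, $p\ge2$ and $Y=\ell_p(X)$.*

1. *$Y$ has $(\mathrm T_p)$ if and only if $B_X$ carries a $p$-monotone field. The best constant $C$ in (2) satisfies*
$$c_p\,\kappa_p(X)^{1-1/p}\le C\le C_p\,\kappa_p(X).$$
2. *$Y$ has $(\mathrm R_p)$ if and only if $\kappa_p(Y,T)$ grows at most polylogarithmically in $T$.*

*In both cases the guarantee is attained, for all convex $1$-Lipschitz losses, by the deterministic black-box rule (3).*

The proof is in Appendix C.1. We next compare this condition with uniform convexity. Recall that $X$ is *superreflexive* if and only if it has an equivalent uniformly convex norm [Enf72].

**Theorem 8 (Threshold at $p=3$).**

1. *If $2\le p<3$ and $X$ is not superreflexive, then $\kappa_p(X,T)\ge c_pT^{1-p/3}$ for all $T\geq1$. Hence $\ell_p(X)$ has neither $(\mathrm R_p)$ nor $(\mathrm T_p)$.*
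2. *There is a nonreflexive Banach space $W$ whose unit ball carries a $p$-monotone field for every $p>3$. Hence $\ell_p(W)$ has $(\mathrm T_p)$ for every $p>3$. Moreover, $\ell_3(W)$ has $(\mathrm R_3)$.*

The proof is in Appendices C.2 and C.3. In the first part, Ramsey's theorem reduces a monotone field to a function of one variable. Monotonicity then becomes a lower bound on the error of the trapezoid rule, and this error is cubic.

The fields in the second part cannot be replaced by any scalar regularizer.

**Proposition 9 (Scalar regularizers fail).** *Suppose that $Y$ is not superreflexive. For each $n$ there is a finite-dimensional subspace whose unit ball $\mathcal X$ has the following property. Let $\psi:\mathcal X\to\mathbb R\cup\{+\infty\}$ be any proper function that does not depend on the sample. Then every deterministic algorithm for linear losses that returns a minimizer of $f_S+\psi$ has $\mathcal E_{\rm stab}+\mathcal E_{\rm opt}\ge1/8$.*

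The proof, in Appendix C.4, combines the standard analysis of follow-the-regularized-leader with binary search.

## 5 Learning distribution functions

Consider the distribution functions on $d+1$ ordered points, with the Kolmogorov norm $\|\cdot\|_\infty$:
$$\mathcal X_d=\{x\in\mathbb R^d:0\le x_1\le\dots\le x_d\le1\}.$$
Admissible losses include those of isotonic regression with absolute error, and the Kolmogorov distance to an observed distribution. Setting $x_0=0$ and $x_{d+1}=1$, define
$$J(x)_i=(x_{i+1}-x_{i-1})(x_{i-1}+x_i+x_{i+1}).$$
Up to scale, this is the discretization of $(x^2)'$ used in [ZK65]. For $d\ge2$ its Jacobian is not symmetric, so it is not a gradient.

**Proposition 10.** *The field $J$ is $3$-monotone on $\mathcal X_d$, with $D\le1$. For $\mu=(2n)^{-1/3}$, the regularized equilibrium has $\mathcal E_{\rm stab}+\mathcal E_{\rm opt}\le3(2n)^{-1/3}$ in every dimension. For $d\ge2^n-1$, every scalar regularizer as in Proposition 9 has $\mathcal E_{\rm stab}+\mathcal E_{\rm opt}\ge1/4$.*

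**Proof.** Identify vectors with their piecewise linear interpolants on $[0,d+1]$. If $u$ vanishes at both ends, integration by parts gives $\langle J(x),u\rangle=3\int u\,d(x^2)$. Take $u=x-y$ and $s=x+y$. Since $x$ and $y$ are nondecreasing, $ds\ge|du|$. Hence
$$\langle J(x)-J(y),u\rangle=3\int u\,d(us)=\frac32\int u^2\,ds\ge\frac12\int|d(u^3)|\ge\|u\|_\infty^3 .$$
Also $\langle J(x),y-x\rangle\le3\int(1-x)\,d(x^2)=1$. Lemma 5 gives the upper bound. The last claim is proved in Appendix C.4. ∎

In this example, the ellipsoid method with accuracy certificates [NOR10] reaches (4) with a number of subgradient calls polynomial in $d$, $\log n$ and $\log(1/\delta)$.

## 6 Conclusion

Optimal uniform stability in $\ell_p(X)$ is equivalent to the existence of a uniformly monotone regularizer. It forces uniform convexity for $p<3$, and it does not for $p>3$.

Several questions remain. Our converse uses block sums, and we do not know whether they can be avoided. The general field of Lemma 3 is not explicit, and we claim no dimension-free oracle complexity. We also leave open whether the logarithms at $p=3$ are needed, and whether a $2$-monotone field implies a bounded strongly convex regularizer.

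## Appendix A. Supporting lemmata

Besides the minimax theorem and the theorems of Kakutani, Birkhoff and Ramsey, we use four classical facts.

- **(F1)** [DF64] A monotone map from a subset of $X$ into $MB_{X^*}$ extends to a monotone map $X\to MB_{X^*}$. This is the one-point extension theorem followed by Zorn's lemma.
- **(F2)** [Jam72] If $X$ is not superreflexive, then for every $N$ there are $e_1,\dots,e_N\in B_X$ and $\phi_1,\dots,\phi_N\in B_{X^*}$ with $\phi_i(e_j)=\frac12\mathbf 1[i\le j]$.
- **(F3)** [Pis73] Either $X$ contains every $\ell_1^d$ with distortion at most $2$, or $\sup_{v_i\in B_X}\mathbb E\|\sum_{i\le k}\varsigma_iv_i\|=o(k)$ for independent fair signs $\varsigma_i$.
- **(F4)** [ES63] There are finite cubic graphs of arbitrarily large girth.

**Lemma 11 (Block sums).** $\kappa_p(\ell_p(X))\le C_p\,\kappa_p(X)$.

**Proof.** Suppose $M=\kappa_p(X)<\infty$. Lemma 3 gives a $p$-monotone $J$ on $B_X$ bounded by $M$. Choose $x^\sharp\in B_{X^*}$ with $\langle x^\sharp,x\rangle=\|x\|$. The map $x\mapsto x^\sharp$ is monotone.

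Define $J_1(x)=J(x)+16Mx^\sharp$ on the annulus $1/4\le\|x\|\le1$, and $J_1=0$ on $\frac18B_X$. This map is $p$-monotone on the annulus. It is monotone on the union, since $\langle J_1(x),x-y\rangle\ge-2M+16M/8=0$ for $x$ in the annulus and $\|y\|\le1/8$. Extend it to $X$ by (F1), with bound $17M$, and set
$$\hat J(x)=\sum_{k\in\mathbb Z}2^{k(p-1)}J_1(2^{-k}x)+2^{p+2}\|x\|^{p-1}x^\sharp .$$
Only terms with $2^k<8\|x\|$ contribute, so $\|\hat J(x)\|_*\le C_pM\|x\|^{p-1}$.

Every term is monotone. Let $\|y\|\le\|x\|\ne0$, and consider $\langle\hat J(x)-\hat J(y),x-y\rangle$. If $\|y\|\ge\|x\|/2$, take $2^k\in[\|x\|,2\|x\|)$. Both rescaled points lie in the annulus, so term $k$ contributes at least $\|x-y\|^p$. Otherwise the last term contributes at least
$$2^{p+2}(\|x\|^{p-1}-\|y\|^{p-1})(\|x\|-\|y\|)\ge2^p\|x\|^p\ge\|x-y\|^p.$$
Applying $\hat J$ to each block gives a $p$-monotone field on $B_{\ell_p(X)}$ bounded by $C_pM$. Lemma 3 concludes the proof. ∎

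**Lemma 12 (Colorings).** *For every $L\ge1$, the edges of a finite cubic graph can be colored with $256L$ colors so that every path with $L$ edges has more than $L/2$ colors.*

**Proof.** Color the edges independently and uniformly. If a path fails, at least $L/2$ of its edges repeat an earlier color. This has probability at most $2^L256^{-L/2}=8^{-L}$. A path shares an edge with at most $L^22^{L-1}$ paths, including itself. Since $e\,L^22^{L-1}8^{-L}<1$, the local lemma [EL75] applies. ∎

### A.1 Proof of Lemma 3

Summation by parts gives
$$\sum_{\{a,b\}}w_{ab}\langle J_a-J_b,x_a-x_b\rangle=\sum_a\langle J_a,(\Delta x)_a\rangle,\tag{5}$$
which proves the second claim.

For the first, take finitely many points $x_a\in B_X$ and any weights $w$. Choose rationals $\pi_a>\|(\Delta x)_a\|+\frac1T\sum_bw_{ab}$, and $N$ such that all $N\pi_a$ are integers. Replace $a$ by $N\pi_a$ copies, and join copies of $a$ and $b$ with weight $w_{ab}/(N\pi_a\pi_b)$. This divides the degree and the Laplacian at $a$ by $\pi_a$, so the new network is admissible in Definition 2. Its energy is $\sum w_{ab}\|x_a-x_b\|^p/\sum\pi_a$. Letting each $\pi_a$ decrease to its lower bound, we get
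$$\sum_{\{a,b\}}w_{ab}\big(\|x_a-x_b\|^p-2\kappa/T\big)\le\kappa\sum_a\|(\Delta x)_a\|.$$
The right side is the maximum of (5) over $J_a\in\kappa B_{X^*}$. Apply the minimax theorem, with $w$ ranging over probability vectors on pairs. It gives a single choice of $(J_a)$ that is $(p,2\kappa/T)$-monotone on the finite set. These constraints are closed in the product of weak\* compact balls $(\kappa B_{X^*})^{B_X}$, so they can all be met on $B_X$. ∎

## Appendix B. Proofs for results in Section 3

### B.1 Proof of Lemma 5

The set-valued map $\bar J$ is bounded, has closed graph, and has nonempty compact convex values. Limits and convex combinations preserve both the monotonicity inequality and the bound $\langle j,y-x\rangle\le D$. Kakutani's theorem, applied to
$$(x,j)\mapsto\arg\min_{\mathcal X}(f_S+\mu\langle j,\cdot\rangle)\times\bar J(x),$$
gives an equilibrium. By (3), $f_S(x_S)-f_S(y)\le\mu\langle j,y-x_S\rangle\le\mu D$.

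Let $(x,j)$ and $(x',j')$ be equilibria for neighboring $S,S'$, and put $r=\|x-x'\|$. Adding their optimality inequalities gives
$$\mu(r^p-\tau)\le\mu\langle j-j',x-x'\rangle\le(f_S-f_{S'})(x')-(f_S-f_{S'})(x)\le2r/n .$$
If $r>\tau^{1/p}$, this implies $r^{p-1}\le2/(n\mu)+\tau^{(p-1)/p}$. The stability bound follows. Taking $S'=S$ and $\tau=0$ gives uniqueness.

Finally, let $\tau=0$ and $y=(\hat x+x_S)/2$. Convexity, monotonicity and (3) give
$$\langle\nabla f_S(y)+\mu J(y),y-x_S\rangle\ge f_S(y)-f_S(x_S)+\mu\langle j,y-x_S\rangle+\mu\|y-x_S\|^p\ge\mu\|y-x_S\|^p.$$
Since $y-x_S=\hat x-y$, inequality (4) yields $\|\hat x-x_S\|\le\delta$. ∎

### B.2 Proof of Theorem 6

Put $\kappa=\kappa_p(X,T)$, $L_1=T/64$, $L_2=4TL_1$ and $n_j=256L_j$. Thus $n_1=4T$ and $n_2=16T^2$.

**Step 1: a function that stays rough under averaging.** Choose an admissible network and a map $x$ with $\mathrm{En}(x)\ge\kappa/2$. The matrix $P=I-\Delta/T$ is symmetric and stochastic. Let $(\sigma,\sigma')$ be one step of this chain from the uniform distribution. Then
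$$h:=(\mathbb E\|x_\sigma-x_{\sigma'}\|^p)^{1/p}=(2\,\mathrm{En}(x)/T)^{1/p}\ge h_T\ge T^{-1/2}.$$
Choose $F_{ab}=-F_{ba}\in X^*$ with $\mathbb E\|F_{\sigma\sigma'}\|_*^{p^*}=1$ and $\mathbb E\langle F_{\sigma\sigma'},x_\sigma-x_{\sigma'}\rangle=h$. Define
$$H(k)=\mathbb E\langle F_{\sigma\sigma'},(P^kx)_\sigma\rangle=\tfrac12\mathbb E\langle F_{\sigma\sigma'},(P^kx)_\sigma-(P^kx)_{\sigma'}\rangle .$$
In particular, $H(0)=h/2$.

For $k\ge1$, the map $y=x-P^kx$ satisfies $\|y_a\|\le r:=\min(k/T,2)$ and $\|(\Delta y)_a\|\le2$. Hence $y/r$ is admissible for the weights $rw/2$, and $\mathrm{En}(y)\le2\kappa r^{p-1}$. Hölder's inequality gives $|H(k)-h/2|\le\frac h2\,4^{1/p}r^{1-1/p}$. Therefore
$$|H(k)-h/2|\le h/8\quad(k\le L_1),\qquad |H(k)-h/2|\le3h/2\quad(\text{all }k).\tag{6}$$

**Step 2: placing the chain on a cubic graph.** By Birkhoff's theorem there is a random permutation $\theta$ of $\Omega$ with $\Pr(\theta(a)=b)=P_{ab}$. Its inverse has the same property, since $P$ is symmetric. Take a cubic graph $G_0$ of girth greater than $L_2$ and orient its edges. Let $\boldsymbol\theta=(\theta_e)$ be independent copies of $\theta$, one for each edge. Let $\Xi$ be the finite probability space carrying $\boldsymbol\theta$ and an independent uniform element of $\Omega$.

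A *label* is a random variable $\sigma:\Xi\to\Omega$ that is uniform and independent of $\boldsymbol\theta$. There are finitely many labels, and each map $\sigma\mapsto\theta_e(\sigma)$ permutes them. Define a cover $G_1$ of $G_0$ whose vertices are the pairs (vertex, label). For each oriented edge $e=(s,s')$, join $(s,\sigma)$ to $(s',\theta_e(\sigma))$.

A non-backtracking walk with at most $L_2$ steps uses distinct edges of $G_0$. The labels along it, viewed as random variables on $\Xi$, therefore form a stationary Markov chain with matrix $P$.

Next consider the pairs $(s,\omega)$ with $s\in V(G_1)$ and $\omega\subseteq E(G_1)$. For each edge $e=\{s,s'\}$, join $(s,\omega)$ to $(s',\omega\triangle\{e\})$. Let $G$ be a connected component of this graph, with vertex set $V$. It is a finite cubic cover of $G_1$. Each $v\in V$ has a set $\omega_v$ and inherits a label $\sigma_v$.

For $v\in V$ and a neighbor $v'$, define
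$$\xi_v=x_{\sigma_v}\in L_p(\Xi;X),\qquad \Phi_{vv'}=F_{\sigma_v\sigma_{v'}}\in L_{p^*}(\Xi;X^*),\qquad \Gamma(v,u)=\sum_{v'\sim v}\langle\Phi_{vv'},\xi_u\rangle .$$
Both $\xi_v$ and $\Phi_{vv'}=-\Phi_{v'v}$ have norm at most one.

We have $\Gamma(v,v)=3h/2$. Suppose $\mathrm{dist}(v,u)=k\in[1,L_2)$, and fix a shortest path from $v$ to $u$. By the Markov property, each of the two neighbors of $v$ off the path contributes $H(k)$. The neighbor on the path contributes $-H(k-1)$. So $\Gamma(v,u)=2H(k)-H(k-1)$, and (6) gives
$$\Gamma(v,u)\ge\begin{cases}h/8&\text{if }\mathrm{dist}(v,u)<L_1,\\ -4h&\text{if }\mathrm{dist}(v,u)<L_2,\\ -3&\text{always.}\end{cases}\tag{7}$$

**Step 3: samples that detect distance.** For $j=1,2$, color the edges of $G_1$ by Lemma 12 with $L=L_j$. Call the color classes $E_{j,i}$, $i\le n_j$. The *items* of $v$ are the symbols
$$z_{j,i}(v)=(j,\ i,\ \omega_v\cap E_{j,i}).$$
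Crossing an edge changes exactly one item for each $j$. Let $\rho_j(v,u)$ be the fraction of $i\le n_j$ with $z_{j,i}(v)=z_{j,i}(u)$. We claim that
$$\mathrm{dist}(v,u)\ge L_j\quad\Longrightarrow\quad1-\rho_j(v,u)>1/512.\tag{8}$$

The edge set $\omega_v\triangle\omega_u$ has odd degree exactly at the projections of $v$ and $u$ to $G_1$, or nowhere if these coincide. Suppose it contains no path with $L_j$ edges. By the girth bound it is then a forest, and hence a single, possibly empty, path between the two projections. This path lifts to a path from $v$ to $u$ of length less than $L_j$, a contradiction. So the set contains a path with $L_j$ edges, and meets more than $L_j/2$ color classes. This proves (8).

Let $y_v^j=n_j^{-1/p}\sum_ie_{z_{j,i}(v)}$, a unit vector in the $\ell_p$ space indexed by the items of type $j$. The loss of an item $z$ is minus the coordinate $z$, which is a linear functional of norm one.

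**Step 4: proof of part 1.** Let the domain be the convex hull of the points $\zeta_v=\frac12(\xi_v,y_v^1,y_v^2)$. They lie in the unit ball of an $\ell_p$-sum that embeds isometrically in $\ell_p(X)$. Let $S_v$ consist of the $n=n_1+n_2$ items of $v$. Then
$$n\big(f_{S_v}(\zeta_u)-f_{S_v}(\zeta_v)\big)=\tfrac12\sum_jn_j^{1-1/p}(1-\rho_j(v,u))\ge0 .$$
By (8), this is at least $L_j^{1-1/p}/64$ when $\mathrm{dist}(v,u)\ge L_j$.

Write $\mathbb E\mathcal A(S_v)=\sum_u\lambda_{vu}\zeta_u$ as a convex combination, and suppose that $n\mathcal E_{\rm opt}\le L_1^{1-1/p}/6400$. The losses are linear, so Markov's inequality applies to the weights $\lambda_{vu}$. The weight at distance at least $L_1$ from $v$ is at most $1/100$. The weight at distance at least $L_2$ is at most $\frac1{100}(L_1/L_2)^{1/2}\le h/200$. By (7),
$$\sum_u\lambda_{vu}\Gamma(v,u)\ge\frac{0.99\,h}8-\frac{4h}{100}-\frac{3h}{200}\ge0.06\,h .$$

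Put $\bar\xi_v=\sum_u\lambda_{vu}\xi_u$. Each $\Phi_{vv'}$ is itself an admissible test loss. If adjacent datasets differ in at most $m$ samples, stability gives $\langle\Phi_{vv'},\bar\xi_v-\bar\xi_{v'}\rangle\le2m\,\mathcal E_{\rm stab}$. Since $G$ has $3|V|/2$ edges,
$$\frac1{|V|}\sum_{v,u}\lambda_{vu}\Gamma(v,u)=\frac1{|V|}\sum_{\{v,v'\}\in E(G)}\langle\Phi_{vv'},\bar\xi_v-\bar\xi_{v'}\rangle\le3m\,\mathcal E_{\rm stab}.\tag{9}$$
Here $m=2$, so $\mathcal E_{\rm stab}\ge h/100$.

**Step 5: proof of part 2.** We keep only the items of type $1$, and neutralize distant vertices with random signs. Write $\rho=\rho_1$ and $\nu=\lceil512\log T\rceil$. Enlarge $\Xi$ by independent uniform indices $i_1,\dots,i_\nu\le n_1$, and by independent fair signs $\varsigma_l(z)$ for all items $z$ and all $l\le\nu$. The signs $\chi_v=\prod_l\varsigma_l(z_{1,i_l}(v))$ satisfy $\mathbb E\chi_v\chi_u=\rho(v,u)^\nu$.

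Replace $\xi_v$ by $\chi_v\xi_v$ and $\Phi_{vv'}$ by $\frac12(\chi_v+\chi_{v'})\Phi_{vv'}$. This preserves the norm bounds and antisymmetry. For $v'\sim v$ we have $|\rho(v,u)^\nu-\rho(v',u)^\nu|\le\nu/n_1$. So the new pairing $\tilde\Gamma$ satisfies
$$\tilde\Gamma(v,u)\ge\rho(v,u)^\nu\,\Gamma(v,u)-\frac{3\nu}{2n_1}.$$
By (8), $\rho^\nu\le1/T$ at distance at least $L_1$. If $1-\rho\le1/(2\nu)$, then the distance is less than $L_1$ and $\rho^\nu\ge1/2$. Together with (7), this gives
$$\tilde\Gamma(v,u)\ge\frac h{16}\,\mathbf 1\Big[1-\rho(v,u)\le\frac1{2\nu}\Big]-\frac3T-\frac{3\nu}{8T}.$$

Let the domain be the convex hull of the points $\zeta_v=\frac12(\chi_v\xi_v,y_v^1)$. Let $S_v$ contain each type-$1$ item of $v$ exactly $b$ times. Then $f_{S_v}(\zeta_u)-f_{S_v}(\zeta_v)=\frac12n_1^{-1/p}(1-\rho(v,u))$. If $\mathcal E_{\rm opt}\le n_1^{-1/p}/(8\nu)$, the indicator above has $\lambda_{v\cdot}$-weight at least $1/2$. As $h\ge T^{-1/2}$, we obtain $\sum_u\lambda_{vu}\tilde\Gamma(v,u)\ge h/40$ for $T\ge T_0$. Now (9), with $\tilde\Gamma$ and $m=b$, gives $\mathcal E_{\rm stab}\ge h/(120b)$. ∎

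## Appendix C. Proofs for results in Section 4

### C.1 Proof of Theorem 7

**Part 1.** Suppose that $B_X$ carries a $p$-monotone field. Lemmas 3 and 11 give a $p$-monotone field on $B_Y$ bounded by $M\le C_p\kappa_p(X)$. On any domain it has $D\le2M$. Lemma 5 with $\mu=\varepsilon/(2M)$ gives (2) with $C=4M$.

Conversely, assume $(\mathrm T_p)$ with constant $C$. Apply Theorem 6(1) with $n\varepsilon=cT^{1-1/p}$. It gives
$$c\,(\kappa_p(X,T)/T)^{1/p}\le(C/c)^{1/(p-1)}\,T^{-1/p}.$$
The powers of $T$ cancel. Letting $T\to\infty$ shows that $C\ge c^p\kappa_p(X)^{1-1/p}$, and Lemma 3 supplies the field.

**Part 2.** Let $\kappa=\kappa_p(Y,n)$. Use the $(p,2\kappa/n)$-monotone field of Lemma 3 with $\mu=n^{-1/p}$. Lemma 5 gives $\mathcal E_{\rm stab}+\mathcal E_{\rm opt}\le6\kappa n^{-1/p}$, which proves sufficiency.

Conversely, assume $(\mathrm R_p)$ with logarithmic exponent $s$. Since $\ell_p(Y)$ is isometric to $Y$, we may apply Theorem 6(2) with $Y$ in place of $X$. Take $b=\lceil(\log T)^{p(s+2)}\rceil$ and $n=4Tb$. For large $T$,
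$$\mathcal E_{\rm stab}+\mathcal E_{\rm opt}\le Cn^{-1/p}\log^sn\le cT^{-1/p}/\log T.$$
The theorem then yields $\kappa_p(Y,T)\le b^p$. Monotonicity in $T$ extends the polylogarithmic bound to all large $T$. ∎

### C.2 Proof of Theorem 8, part 1

We follow the alternative in (F3).

**Case 1 ($X$ contains every $\ell_1^d$).** Take $\Omega=\{\pm1\}^m$ with $m\ge4T^2$, and give each hypercube edge weight $T/m$. Let $x_a\in\ell_1^{2^m}$ be the law of $m$ independent signs with means $a_i/2$. Adjacent laws are at distance one.

The density of $(\Delta x)_a$ with respect to $x_a$ is $\frac Tm\sum_i(1-\Lambda_i)$. The likelihood ratios $\Lambda_i$ are independent, with mean $1$ and variance $4/3$. Hence $\|(\Delta x)_a\|_1\le2T/\sqrt m\le1$. Embedding in $X$ gives $\kappa_p(X,T)\ge2^{-p-1}T$.

**Case 2 (Rademacher sums are $o(k)$).** Let $M=\kappa_p(X,T)$, and let $J$ be the $(p,2M/T)$-monotone field bounded by $M$ from Lemma 3. Put $\delta=1/\lceil2T^{1/3}\rceil$. We let $k\to\infty$ through integers for which $m=\delta k$ is an integer, keeping $T$ fixed.

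For each $k$, take the vectors of (F2) with $N$ sufficiently large. For a $k$-element set $A$, write $x_A=\frac1k\sum_{a\in A}e_a$. Round the numbers $\langle J(x_A),e_j\rangle$ to precision $1/k$, and apply Ramsey's theorem to $k$-subsets and $(k+1)$-subsets. We obtain $2k$ indices, relabeled $1,\dots,2k$, and numbers $\alpha_1,\dots,\alpha_k,\beta_0,\dots,\beta_k\in[-M,M]$. For $A$ and $j$ among these indices, up to an error of $1/k$,
$$\langle J(x_A),e_j\rangle\approx\begin{cases}\alpha_l&\text{if $j$ is the $l$-th smallest element of }A,\\ \beta_l&\text{if $j\notin A$ exceeds exactly $l$ elements of }A.\end{cases}$$

We first show that $\alpha$ and $\beta$ nearly agree. Put $d_l=\alpha_l-\frac12(\beta_{l-1}+\beta_l)$ and $v_l=\operatorname{sign}(d_l)(e_{2l-1}-e_{2l})$. Given fair signs $\varsigma_l$, let $A$ contain $2l-1$ if $\varsigma_l=1$, and $2l$ otherwise. Then
$$\sum_l|d_l|\le\mathbb E\Big\langle J(x_A),\sum_l\varsigma_lv_l\Big\rangle+2=o(k).\tag{10}$$

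Now fix $0\le i\le k-m$. Choose $A$ and $B$ that share their $i$ smallest and $k-i-m$ largest elements, and such that the $m$ middle elements of $A$ all precede those of $B$. A functional from (F2) shows that $\|x_A-x_B\|\ge\delta/2$. Monotonicity therefore gives
$$\frac2k\sum_{l=i+1}^{i+m}\alpha_l-\delta(\beta_i+\beta_{i+m})\ge(\delta/2)^p-\frac{2M}T-\frac4k .$$
Set $\Psi(t)=\beta_{\lfloor kt\rfloor}$. By (10), uniformly in $t\in[0,1/2]$,
$$2\int_t^{t+\delta}\Psi-\delta\big(\Psi(t)+\Psi(t+\delta)\big)\ge(\delta/2)^p-\frac{2M}T-o(1).$$

Integrate against a fixed smooth probability density $\varphi$ supported in $[0,1/2]$. By the error bound for the trapezoid rule, the left side becomes
$$\int_0^1\Psi(s)\Big[2\int_{s-\delta}^s\varphi-\delta\big(\varphi(s-\delta)+\varphi(s)\big)\Big]ds\le\frac{M\delta^3}6\|\varphi''\|_\infty .$$
Letting $k\to\infty$ gives $(\delta/2)^p\le M(2/T+\delta^3\|\varphi''\|_\infty/6)$. Since $T^{-1/3}/3\le\delta\le T^{-1/3}$, we get $M\ge c_pT^{1-p/3}$.

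In both cases $\kappa_p(\ell_p(X),T)\ge\kappa_p(X,T)$ grows polynomially. Theorem 7 then rules out $(\mathrm R_p)$ and $(\mathrm T_p)$. ∎

### C.3 Proof of Theorem 8, part 2

**The space.** For a finitely supported real sequence $u=(u_i)_{i\ge1}$, set $u_0=0$ and $\operatorname{Var}(u)=\sum_{i\ge0}|u_{i+1}-u_i|$. For $k\ge0$ define
$$K_k(u)=\inf_{u=y+z}\big(2^k\|y\|_\infty+4^{-k}\operatorname{Var}(z)\big),\qquad N_k(u)=\max\big(2^k\|u\|_\infty,\,4^{-k}\operatorname{Var}(u)\big),$$
$$r_i(u)=|u_{i+1}-u_i|+|u_i-u_{i-1}|,\qquad V(u)=\sum_{i\ge1}u_i^2\,r_i(u).$$
For a finitely supported array, define $K_k^3$, $N_k^3$ and $V$ by summing over its rows. Let $W$ be the completion of these arrays in the norm
$$\|u\|=\Big(\sum_{k\ge0}K_k(u)^3\Big)^{1/3}.$$
This is the $\ell_3$-sum of copies of a Pisier–Xu space, and $\ell_3(W)$ is isometric to $W$.

On a single row, $\|u\|_\infty\le\|u\|\le2\operatorname{Var}(u)$. So the indicators $e_j$ of $\{1,\dots,j\}$ and the coordinate functionals $\phi_i$ form bounded sequences. The two iterated limits of $\phi_i(e_j)=\mathbf 1[i\le j]$ differ, so $W$ is not reflexive.

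**Two interpolation estimates.** It suffices to prove these for one row. First, for all $j,k\geq0$,
$$K_k(u)\le\min\big(2^{-|k-j|}N_j(u),\ 2V(u)^{1/3}\big).\tag{11}$$
For the first bound, take $y=0$ or $z=0$. For the second, let $z_i=\operatorname{sign}(u_i)(|u_i|-\lambda)_+$. Then $\|u-z\|_\infty\le\lambda$ and $\operatorname{Var}(z)\le V(u)/\lambda^2$. Choose $\lambda=2^{-k}V(u)^{1/3}$.

Second, every finitely supported $u$ has a finite decomposition
$$u=\sum_ju^j,\qquad \Big(\sum_jN_j(u^j)^3\Big)^{1/3}\le10\|u\|.\tag{12}$$
To see this, choose $u=y^j+z^j$ attaining $K_j(u)$ within a factor $2$. We may take $z^0=0$, since $K_0(u)=\|u\|_\infty$. We may take $y^j=0$ for large $j$, since $u$ has finite support. Then $u^j=z^{j+1}-z^j=y^j-y^{j+1}$ satisfies $N_j(u^j)\le2K_j(u)+8K_{j+1}(u)$.

**The cubic energy estimate.** Fix a network. Its resolvent $Q=(I+\Delta)^{-1}$ is symmetric and stochastic. We claim that, for any map $\xi$ from $\Omega$ to finitely supported arrays and any $j$, the map $y=Q\xi$ satisfies
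$$\sum_{\{a,b\}}w_{ab}V(y_a-y_b)\le2\sum_aN_j(\xi_a)^3.\tag{13}$$

Again consider one row. Fix a coordinate $i$, and put $r_a=r_i(\xi_a)$ and $s=Qr$. Since $r_i$ is a seminorm, $r_i(y_a-y_b)\le s_a+s_b$. In the next display, $y_a$ and $\xi_a$ denote $i$-th coordinates. Using $\Delta y=\xi-y$ and $\Delta s=r-s$, we find
$$\begin{aligned}
\sum_{\{a,b\}}w_{ab}(y_a-y_b)^2(s_a+s_b)&=\sum_as_a\big(2y_a(\Delta y)_a-(\Delta y^2)_a\big)\\
&=\sum_a\big(2s_ay_a(\Delta y)_a-y_a^2(\Delta s)_a\big)\\
&=\sum_a\big(s_a(2y_a\xi_a-y_a^2)-r_ay_a^2\big)\ \le\ \sum_as_a\xi_a^2 .
\end{aligned}$$
Summing over $i$ bounds the left side of (13) by
$$2\sum_{a,b}Q_{ab}\|\xi_a\|_\infty^2\operatorname{Var}(\xi_b)\le2\sum_{a,b}Q_{ab}N_j(\xi_a)^2N_j(\xi_b).$$
Hölder's inequality now gives (13).

**Bounding the energy constant.** Let $\|x_a\|\le1$ and $\|(\Delta x)_a\|\le1$. By approximation we may assume that all $x_a$ are finitely supported. Write $x=Q\xi$ with $\xi=x+\Delta x$, so that $\|\xi_a\|\le2$. Decompose $\xi_a=\sum_j\xi_a^j$ by (12), and put $x^j=Q\xi^j$. Then $\sum_jN_j(\xi_a^j)^3\le20^3$. By convexity, the same bound holds with $x_a^j$ in place of $\xi_a^j$.

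Define $\beta_{ab}^3=\sum_jV(x_a^j-x_b^j)$. By (13),
$$\frac1{|\Omega|}\sum_{\{a,b\}}w_{ab}\beta_{ab}^3\le2\cdot20^3.\tag{14}$$
Set $x^j=0$ for $j<0$. Minkowski's inequality and (11) give
$$\|x_a-x_b\|\le\sum_{l\in\mathbb Z}\Big(\sum_{k\geq0}K_k(x_a^{k+l}-x_b^{k+l})^3\Big)^{1/3}\le\sum_{l\in\mathbb Z}\min\big(2\beta_{ab},\,40\cdot2^{-|l|}\big).$$

For $p>3$, bound each minimum by $(2\beta_{ab})^{3/p}(40\cdot2^{-|l|})^{1-3/p}$. This gives $\|x_a-x_b\|^p\le C_p\beta_{ab}^3$. By (14), $\kappa_p(W)<\infty$.

For $p=3$ and $T\ge2$, split the sum at $|l|=\log_2T$. This gives $\|x_a-x_b\|^3\le C(\beta_{ab}^3\log^3T+1/T)$. Hence $\kappa_3(\ell_3(W),T)=\kappa_3(W,T)=O(\log^3T)$. Lemma 3 and Theorem 7 complete the proof. ∎

### C.4 Proof of Proposition 9

Let $N=2^n-1$. Suppose that the domain contains points $e_0,\dots,e_N$, and that functionals $\phi_1,\dots,\phi_N$ of norm at most one satisfy $\phi_i(e_j)=\vartheta\,\mathbf 1[i\le j]$. We show that $\mathcal E_{\rm stab}+\mathcal E_{\rm opt}\ge\vartheta/4$. Proposition 9 then follows from (F2), with $e_0=0$ and $\vartheta=1/2$. For Proposition 10, take $e_j$ to be the indicator of the last $j$ coordinates, so that $\vartheta=1$.

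Run binary search for a uniform $j\in\{0,\dots,N\}$. The answers $\varsigma_t\in\{\pm1\}$ to the queries "is $j\ge i_t$?" are independent fair signs, and $i_t$ depends only on earlier answers. Put $g_t=\frac1n\sum_{s\le t}\varsigma_s\phi_{i_s}$. Then $\mathbb Eg_n=0$ and $\mathbb E\langle g_n,e_j\rangle=\vartheta/2$.

Let $x_t$ be the output on the losses $-\varsigma_s\phi_{i_s}$, $s\le t$, padded with zero losses. It attains $\psi^*(g_t)=\sup_{x\in\mathcal X}(\langle g_t,x\rangle-\psi(x))$. Hence
$$\psi^*(g_t)-\psi^*(g_{t-1})\le\langle g_t-g_{t-1},x_t\rangle\le\langle g_t-g_{t-1},x_{t-1}\rangle+\mathcal E_{\rm stab}/n .$$
Summing and taking expectations gives $\mathbb E\psi^*(g_n)-\psi^*(0)\le\mathcal E_{\rm stab}$.

Let $\bar x$ be the output when all $n$ losses are halved. Then
$$\psi^*(g_n)\ge\psi^*(g_n/2)+\tfrac12\langle g_n,\bar x\rangle\ge\psi^*(0)+\tfrac12\langle g_n,x_0\rangle+\tfrac12\langle g_n,e_j\rangle-\mathcal E_{\rm opt}.$$
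Taking expectations gives $\mathcal E_{\rm stab}\ge\vartheta/4-\mathcal E_{\rm opt}$. ∎
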